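\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}

\title{Nested Online Conformal Prediction:\\ A Short Proof of the Quantile Tracking Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction adjusts a score threshold as data arrive. When several coverage levels are reported together, their thresholds must also stay in order. Ochoa Rivera and Tewari (2026) achieve this by running exponentiated gradient on the gaps between thresholds, and their main theorem bounds the squared distance to the true, drifting quantiles. Their proof combines a mirror descent regret analysis with a growth bound for the expected pinball loss. We give a direct proof that uses no auxiliary lemma. It consists of one conditional expectation, one chain of three elementary inequalities, and a summation by parts. It covers every step size and gives a bound smaller than the original by a factor of at least two. We also make explicit the conventions on which the original proof relies, and show by examples that the theorem fails without them.
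\end{abstract}

\section{Introduction}

Conformal prediction turns a forecasting model into prediction sets by thresholding a nonconformity score \citep{vovk}. On a data stream whose distribution changes, the threshold has to be learned as well. A common rule raises it after each miss and lowers it after each hit \citep{gc21,pid}.

Separate copies of this rule at different coverage levels can cross, so that an $80\%$ set is larger than a $90\%$ set. \citet{ort} prevent this by treating the normalized gaps between thresholds as a probability vector and updating it by exponentiated gradient (EG). Their main result, Theorem~4.1 of that paper, bounds the average squared error of the thresholds in terms of the step size and the total drift of the true quantiles.

Their proof passes through two quantities that the conclusion does not involve. The first is the excess pinball loss, which is bounded below by the squared error and above by a linear expression. The second is the relative entropy between the true and the estimated gaps, which is handled with Bregman identities, Pinsker's inequality and a Lipschitz estimate.

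Neither quantity is needed. The conditional mean of the linear expression already dominates the squared error. As for the update, once the gradient is shifted to be nonnegative, the multiplicative step only removes mass and the projection puts the same amount back. Comparing the two bounds the linear expression by an increment of the log-weights, and the log-weights are bounded.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the EG tracking bound from first principles, with an improvement by a factor of two (Theorem~\ref{thm:eg}).
\item The original inequality is printed without an expectation. It cannot hold almost surely, but we show that it holds as printed with probability greater than $0.9999$ (Corollary~\ref{cor:hp}).
\item The first step of the proof also gives the companion bound for projected gradient descent, with its dependence on the score range corrected (Theorem~\ref{thm:pg}).
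\end{itemize}

\section{Related Work}

The algorithms and the tracking theorems studied here are due to \citet{ort}. They convert regret into estimation error with Proposition~5 of \citet{gc24}, which gives quadratic growth of the expected pinball loss. Ordered thresholds are also studied by \citet{ding} and \citet{liu}, who use different algorithms and prove long-run coverage for arbitrary sequences.

EG was introduced by \citet{kw}, and \citet{hw} added the projection onto a truncated simplex in order to follow a moving target. The shortest earlier route to the theorem that we know of replaces the regret lemma of \citet{ort} by the analysis of \citet[Lemma~1 and Theorem~1]{cgls}. That route treats the multiplicative step with Hoeffding's lemma, which gives a better constant in the step size term, and the projection with the Pythagorean inequality for relative entropy. It still needs the conversion from pinball regret to squared error. Table~\ref{tab} lists what each proof uses.

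The individual devices in our proof are classical. Pairing the mean update with the current error is the basic step of stochastic approximation \citep{rm}, and \citet[Section~4.4]{bs} apply it to drifting conditional quantiles with additive updates. Expanding unnormalized weights to second order for nonnegative losses is familiar from bandit problems; see, for example, \citet{abl}. The first two inequalities of our chain amount to the part of the Pythagorean argument that this problem needs. The summation by parts is that of \citet{hw} and \citet{cgls}. Our contribution is to combine these devices so that the intermediate lemmas drop out. We do not claim a new regret bound.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.1cm}p{4.2cm}p{4.2cm}p{3.9cm}}
\toprule
Task & Original proof & Shortest earlier route & This paper\\
\midrule
Squared error & Convexity and quadratic growth of the pinball loss & Convexity and quadratic growth of the pinball loss & Mean of an indicator\\[2pt]
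Projection & First-order condition and three-point identity & Pythagorean inequality for relative entropy & First-order condition\\[2pt]
Step size term & H\"older, Young and Pinsker inequalities & Hoeffding's lemma & Taylor bounds for $\log z$ and $e^{-z}$\\[2pt]
Drift & Telescoping and a Lipschitz bound for relative entropy & Summation by parts & Summation by parts\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of the EG tracking bound.}\label{tab}
\end{table}

\section{Setting}\label{sec:setting}

Fix miscoverage levels $0<\alpha_1<\dots<\alpha_K<1$. In round $t=1,\dots,T$ the learner chooses thresholds $q_t=(q_{t,1},\dots,q_{t,K})$ and then observes a score $s_t\in[0,B]$. Write $\err_{t,i}=\mathbf 1\{s_t>q_{t,i}\}$ for a miss at level $i$, and write $\alpha$ and $\err_t$ for the corresponding vectors in $\mathbb R^K$.

Let $(\cF_t)$ be any filtration to which the scores are adapted, and let $F_t(q)=\bbP(s_t\le q\mid\cF_{t-1})$. We assume throughout that $F_t$ has a density that is at least $p>0$ on $[0,B]$. The true quantiles $q_t^*$ are defined by
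\[
F_t(q_{t,i}^*)=1-\alpha_i,\qquad i=1,\dots,K.
\]
Both $q_t$ and $q_t^*$ are $\cF_{t-1}$-measurable. For independent scores with their natural filtration, $F_t$ is the ordinary distribution function and $q_t^*$ is deterministic.

\section{Methods}

We recall the two update rules of \citet{ort} and state their guarantees. The step size $\eta>0$ is arbitrary. All proofs are in Appendix~\ref{app}.

\subsection{Exponentiated Gradient Descent}

Fix $0<\mu<1/(K+1)$ and let
\[
\Delta^\mu=\Big\{(w_0,\dots,w_K):\ w_i\ge\mu,\ \sum_{i=0}^K w_i=1\Big\},
\qquad (Jw)_i=B\sum_{j=i}^K w_j\quad(1\le i\le K).
\]
The learner starts from the uniform vector $w_1$ and plays $q_t=Jw_t$. With $D_\KL(w,y)=\sum_i w_i\log(w_i/y_i)$, the update is
\begin{equation}\label{eq:eg}
\tilde w_{t+1,i}=w_{t,i}\,e^{-\eta(\nabla g_t)_i},\qquad
w_{t+1}=\arg\min_{w\in\Delta^\mu}D_\KL(w,\tilde w_{t+1}).
\end{equation}
Here $\nabla g_t=J^\top(\alpha-\err_t)$ is the subgradient of the summed pinball loss in the variable $w$. We need only its formula,\footnote{\citet{ort} also define this vector through $J^\top$. Their coordinate display sums over $j\ge i$, which is a misprint for $j\le i$.}
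\[
(\nabla g_t)_i=B\sum_{j=1}^{i}(\alpha_j-\err_{t,j}),\qquad i=0,\dots,K.
\]
The true gaps are $w^*_{t,i}=(q^*_{t,i}-q^*_{t,i+1})/B$, where $q^*_{t,0}=B$ and $q^*_{t,K+1}=0$. Thus $q_t^*=Jw_t^*$. Their total drift is $V_T^w=\sum_{t=1}^{T-1}\|w^*_{t+1}-w^*_t\|_1$.

\begin{theorem}\label{thm:eg}
In the setting of Section~\ref{sec:setting}, suppose that $w_t^*\in\Delta^\mu$ for all $t$. Then the update \eqref{eq:eg} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T p\,\E\|q_t-q_t^*\|_2^2\le\frac{\log(1/\mu)\,(1+\E V_T^w)}{\eta T}+(BK)^2\frac\eta2 .
\end{equation}
\end{theorem}

For comparison, Theorem~4.1 of \citet{ort} states that
\begin{equation}\label{eq:orig}
\frac1T\sum_{t=1}^T\frac{p\,\|q_t-q_t^*\|_2^2}{2}\le\frac{(1+\log(1/\mu))(1+V_T^w)}{\eta T}+(BK)^2\frac\eta2 .
\end{equation}
Three conventions are implicit in its proof. The regret lemma takes $w_t^*\in\Delta^\mu$. The growth bound is applied at the random point $q_t$, so densities and quantiles are conditional on the past. Finally, the argument takes expectations. Section~\ref{sec:ex} shows that \eqref{eq:orig} is false if any one of these conventions is dropped.

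Theorem~\ref{thm:eg} therefore contains the original theorem: its left side is twice as large and its right side is smaller. The spare factor is enough to absorb the random fluctuations in \eqref{eq:orig}.

\begin{corollary}\label{cor:hp}
Under the hypotheses of Theorem~\ref{thm:eg}, inequality \eqref{eq:orig} holds, with no expectation taken, with probability at least $1-e^{-8}\mu^4>0.9999$.
\end{corollary}

\subsection{Projected Gradient Descent}

Let $\cQ=\{q\in[0,B]^K:\ q\text{ is nonincreasing}\}$ and let $\Pi_\cQ$ be the Euclidean projection onto it. The second rule starts from a fixed point of $\cQ$ and sets
\begin{equation}\label{eq:pg}
q_{t+1}=\Pi_\cQ\big(q_t-\eta(\alpha-\err_t)\big).
\end{equation}

\begin{theorem}\label{thm:pg}
In the setting of Section~\ref{sec:setting}, let $V_T^q=\sum_{t=1}^{T-1}\|q^*_{t+1}-q^*_t\|_1$. Then the update \eqref{eq:pg} satisfies
\[
\frac1T\sum_{t=1}^T\frac{p\,\E\|q_t-q_t^*\|_2^2}{2}\le\frac{B^2K+2B\,\E V_T^q}{4\eta T}+\frac{\eta K}{4}.
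\]
\end{theorem}

Theorem~4.2 of \citet{ort} has $3B^2K(1+V_T^q)/(\eta T)+\eta K$ on the right. That bound, in expectation, follows from ours whenever $BK\ge1/6$. It can fail for very small $B$, as the last example below shows.

\section{Examples}\label{sec:ex}

These examples justify the form of the statements and play no part in the proofs. In the first three we take $K=B=1$, $\mu=1/4$, $p=1/2$ and $\eta=T^{-1/2}$, and each score is marginally uniform on $[0,1]$. Then $q_t\in[1/4,3/4]$, the marginal quantile is constant, and the right side of \eqref{eq:orig} tends to $0$ as $T\to\infty$.

\paragraph{The true gaps must be feasible.}
Take independent scores and $\alpha_1=1/10$. Then $q_t^*=9/10$, so $|q_t-q_t^*|\ge3/20$ in every round, and \eqref{eq:orig} fails for large $T$.

\paragraph{The bound does not hold almost surely.}
Take independent scores and $\alpha_1=1/2$. Let $A$ be the event that all scores exceed $3/4$, which has positive probability. On $A$, each round multiplies the odds $q_t/(1-q_t)$ by $e^{\eta/2}$ and caps them at $3$. Hence $q_t=3/4$ for all $t\ge1+2\sqrt T\log3$, and the left side of \eqref{eq:orig} tends to $1/64$.

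\paragraph{Marginal densities are not enough.}
Keep $\alpha_1=1/2$ and take $s_1=\dots=s_T$. Now $\bbP(A)=1/4$. With the marginal median as $q_t^*$, the expected left side of \eqref{eq:orig} is at least $1/256-o(1)$.

\paragraph{The score range matters for projected gradient.}
Take $K=1$, $\alpha_1=1/2$, $B=1/T$ and $\eta=B/\sqrt T$, with $T\ge10$ even. Let the scores be independent, with density $3/(2B)$ on one half of $[0,B]$ and $1/(2B)$ on the other, and exchange the halves every round. The median alternates between $B/3$ and $2B/3$, so $V_T^q<1$ and $3B^2K(1+V_T^q)/(\eta T)+\eta K\le7B/\sqrt T$. The threshold moves by at most $B/6$ per round, so any two consecutive absolute errors sum to at least $B/6$. With $p=1/(4B)$, the left side in Theorem~\ref{thm:pg} is at least $B/1152$. This exceeds $7B/\sqrt T$ for large $T$.

\section{Discussion}

The pinball loss and mirror descent explain where the update \eqref{eq:eg} comes from, but its analysis needs only three facts. On average, the miss indicators point toward the true quantiles. The projection restores the mass that the multiplicative step removes. The floor $\mu$ keeps the log-weights bounded. Avoiding the loss is also what gains the factor of two: at distance $d$ from a quantile, the slope of the expected loss times $d$ is at least $pd^2$, whereas the excess loss may be only $pd^2/2$.

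The density assumption enters in a single line, and that line does not involve the algorithm. Any other ordered update with a pathwise bound on the sum of the quantities $Z_t$ defined below has a tracking guarantee by the same argument.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2023)]{pid}
A.~N. Angelopoulos, E.~J. Cand\`es and R.~J. Tibshirani. Conformal PID control for time series prediction. \emph{NeurIPS}, 2023.

\bibitem[Audibert et~al.(2014)]{abl}
J.-Y. Audibert, S.~Bubeck and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39:31--45, 2014.

\bibitem[Belitser and Serra(2013)]{bs}
E.~Belitser and P.~Serra. Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325, 2013.

\bibitem[Cesa-Bianchi et~al.(2012)]{cgls}
N.~Cesa-Bianchi, P.~Gaillard, G.~Lugosi and G.~Stoltz. Mirror descent meets fixed share (and feels no regret). \emph{NeurIPS}, 2012. arXiv:1202.3323.

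\bibitem[Cesa-Bianchi and Lugosi(2006)]{cl}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Ding et~al.(2025)]{ding}
T.~Ding, I.~Gibbs and R.~J. Tibshirani. Calibrated multi-level quantile forecasting. arXiv:2512.23671, 2025.

\bibitem[Gibbs and Cand\`es(2021)]{gc21}
I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.

\bibitem[Gibbs and Cand\`es(2024)]{gc24}
I.~Gibbs and E.~J. Cand\`es. Conformal inference for online prediction with arbitrary distribution shifts. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Herbster and Warmuth(2001)]{hw}
M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research}, 1:281--309, 2001.

\bibitem[Kivinen and Warmuth(1997)]{kw}
J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132:1--63, 1997.

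\bibitem[Liu et~al.(2026)]{liu}
T.~Liu, E.~Dobriban and F.~Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.

\bibitem[Ochoa Rivera and Tewari(2026)]{ort}
E.~Ochoa Rivera and A.~Tewari. Online conformal prediction: Enforcing monotonicity via online optimization. arXiv:2605.12668, 2026.

\bibitem[Robbins and Monro(1951)]{rm}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22:400--407, 1951.

\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Zinkevich(2003)]{zink}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Throughout, let
\[
Z_t=\langle\alpha-\err_t,\;q_t-q_t^*\rangle .
\]

\noindent\textbf{Proof of Theorem~\ref{thm:eg}}

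\medskip
\noindent\textbf{Step 1: The mean of $Z_t$.}
Given $\cF_{t-1}$, the mean of $\alpha_i-\err_{t,i}$ is $F_t(q_{t,i})-F_t(q^*_{t,i})$. Since the density is at least $p$,
\begin{equation}\label{eq:mean}
\E[Z_t\mid\cF_{t-1}]=\sum_{i=1}^K\big(F_t(q_{t,i})-F_t(q^*_{t,i})\big)(q_{t,i}-q^*_{t,i})\ge p\,\|q_t-q_t^*\|_2^2 .
\end{equation}

\noindent\textbf{Step 2: The mass removed in one round.}
Adding $B\sum_j\err_{t,j}$ to every coordinate of $\nabla g_t$ gives the vector
\[
\ell_{t,i}=B\Big(\sum_{j=1}^{i}\alpha_j+\sum_{j=i+1}^{K}\err_{t,j}\Big)\in[0,BK].
\]
All weight vectors sum to one, so $Z_t=\langle\nabla g_t,w_t-w_t^*\rangle=\langle\ell_t,w_t-w_t^*\rangle$, and the shift changes the objective in \eqref{eq:eg} only by a constant. Thus $w_{t+1}$ minimizes $D_\KL(\cdot,y)$ over $\Delta^\mu$, where $y_i=w_{t,i}e^{-\eta\ell_{t,i}}$. The derivative of this function at $w_{t+1}$ in the feasible direction $w_t^*-w_{t+1}$ equals $\sum_i(w^*_{t,i}-w_{t+1,i})\log(w_{t+1,i}/y_i)$, and it must be nonnegative. Using this, then $a\log(a/b)\ge a-b$, and then $1-e^{-z}\ge z-z^2/2$ for $z\ge0$, we get
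\[
\sum_i w^*_{t,i}\log\frac{w_{t+1,i}}{y_i}
\;\ge\;\sum_i w_{t+1,i}\log\frac{w_{t+1,i}}{y_i}
\;\ge\;1-\sum_i w_{t,i}e^{-\eta\ell_{t,i}}
\;\ge\;\eta\langle\ell_t,w_t\rangle-\frac{(\eta BK)^2}{2}.
\]
Put $x_{t,i}=\log(1/w_{t,i})$. The leftmost sum equals $\eta\langle\ell_t,w_t^*\rangle+\langle w_t^*,x_t-x_{t+1}\rangle$, so
\begin{equation}\label{eq:step}
\eta Z_t\le\langle w_t^*,x_t-x_{t+1}\rangle+\frac{(\eta BK)^2}{2}.
\end{equation}

\noindent\textbf{Step 3: Summation by parts.}
Since $0\le x_{t,i}\le\log(1/\mu)$,
\[
\sum_{t=1}^T\langle w_t^*,x_t-x_{t+1}\rangle
=\langle w_1^*,x_1\rangle-\langle w_T^*,x_{T+1}\rangle+\sum_{t=1}^{T-1}\langle w^*_{t+1}-w_t^*,x_{t+1}\rangle
\le\log(1/\mu)(1+V_T^w).
\]
Summing \eqref{eq:step} therefore gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^T Z_t\le\frac{\log(1/\mu)(1+V_T^w)}{\eta}+\frac{\eta(BK)^2T}{2}.
\end{equation}
Take expectations, apply \eqref{eq:mean} and divide by $T$. \qed

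\medskip
\noindent\emph{Remark.} If $w_t^*\in\Delta^\mu$ is not assumed, \eqref{eq:main} still holds with $\mu BK(K+1)$ added on the right, as in Theorem~1 of \citet{cgls}. To see this, run Steps~2 and~3 with $u_t=\mu\mathbf 1+(1-(K+1)\mu)w_t^*\in\Delta^\mu$ in place of $w_t^*$. The drift of $u_t$ is at most $V_T^w$, and $Z_t-\langle\ell_t,w_t-u_t\rangle=\langle\ell_t,u_t-w_t^*\rangle\le\mu BK(K+1)$.

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:hp}}

\medskip
\noindent We use the Hoeffding--Azuma inequality \citep[Lemma~A.7]{cl}: if $M_1,\dots,M_T$ are martingale differences and each $M_t$ lies in an $\cF_{t-1}$-measurable interval of length at most $c$, then $\bbP(\sum_tM_t>a)\le e^{-2a^2/(Tc^2)}$ for every $a>0$.

Since $\err_{t,i}\in\{0,1\}$ and $\|q_t-q_t^*\|_1\le BK$, this applies to $M_t=\E[Z_t\mid\cF_{t-1}]-Z_t$ with $c=BK$. Let $L=\log(1/\mu)$ and $a=(2+L)/\eta+\eta c^2T/2$. The arithmetic--geometric mean inequality gives $a^2\ge2(2+L)c^2T$. Hence $\sum_tM_t\le a$ except with probability at most $e^{-4(2+L)}=e^{-8}\mu^4$, which is below $10^{-4}$ because $\mu<1/2$. When $\sum_tM_t\le a$, inequalities \eqref{eq:mean} and \eqref{eq:sum} give
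\[
\sum_{t=1}^Tp\,\|q_t-q_t^*\|_2^2\le\sum_{t=1}^TZ_t+a\le\frac{2(1+L)(1+V_T^w)}{\eta}+\eta c^2T .
\]
Dividing by $2T$ yields \eqref{eq:orig}. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:pg}}

\medskip
\noindent Inequality \eqref{eq:mean} holds unchanged, and we bound $\sum_tZ_t$ as in \citet{zink}. Projection onto the convex set $\cQ$ does not increase the distance to $q_t^*\in\cQ$. Expanding the square and using $\|\alpha-\err_t\|_2^2\le K$ gives
\[
2\eta Z_t\le\|q_t-q_t^*\|_2^2-\|q_{t+1}-q_t^*\|_2^2+\eta^2K .
\]
All coordinates lie in $[0,B]$, so $\|q_1-q_1^*\|_2^2\le B^2K$ and
\[
\|q_{t+1}-q^*_{t+1}\|_2^2-\|q_{t+1}-q_t^*\|_2^2\le2B\,\|q^*_{t+1}-q_t^*\|_1 .
\]
Summing over $t$ gives $2\eta\sum_tZ_t\le B^2K+2BV_T^q+\eta^2KT$. Take expectations, apply \eqref{eq:mean} and divide by $4\eta T$. \qed

\end{document}
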